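# Optimum time-varying thresholding for integrated variance without leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the threshold estimator of integrated variance with a different threshold for each return. The spot variance $V$ is continuous, positive, subject to moment conditions, and independent of the driving Brownian motion and of the jumps. The jumps are compound Poisson, with a mild condition on their density (index $Y=0$), or symmetric $Y$-stable. A threshold may use the model and the volatility information available at the time, but not the returns.

For constant $V$ and observation step $h$, Figueroa-López and Mancini showed that the squared threshold minimizing the mean square error (MSE) is asymptotic to $(2-Y)Vh\ln(1/h)$. For finite activity jumps, the same formula has been conjectured to hold locally. We prove that $V_t$ must be replaced by the martingale of least norm that dominates $V$. Hence the local formula holds if and only if $V$ is a martingale. We also obtain the sharp second-order lower bound for the MSE of all such thresholds. For the conditional MSE, with constant volatility and finitely many jumps, time-varying thresholds can gain at first order: the sharp lower bound has the constant $1.737\ldots$ in place of the efficiency constant $2$.

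## 1 Introduction

Asset prices move both continuously and by jumps, and volatility forecasting requires the two contributions to be measured separately. The truncated realized variance of Mancini [8] does this by deleting the returns that exceed a threshold. Many thresholds give the same limit theorem but not the same accuracy, so it is natural to ask which one is best.

Figueroa-López and Mancini [6] answered this question for a Lévy process with volatility $\sigma$ and a single threshold. The minimizer of the mean square error (MSE) is unique and satisfies
$$\varepsilon^\star\sim\sqrt{(2-Y)\,\sigma^2h\ln(1/h)},\tag{1}$$
where $Y=0$ for finite activity (FA) jumps and $Y\in(0,2)$ for symmetric $Y$-stable jumps. For FA jumps they found the same law for the conditional MSE (cMSE), given the volatility and jump paths. Figueroa-López, Gong and Han [4] refined (1) and extended it to tempered stable jumps, still with constant volatility.

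When volatility varies, the usual proposal is to apply (1) locally. Section 6 of [6] suggests optimizing separately on short blocks. Boniece, Figueroa-López and Han [1] proved limit theorems for local thresholds. In their Remark 3.7 they conjectured that, for FA jumps, the MSE-optimal threshold for the $i$-th return is to first order
$$\sqrt{2\bar\sigma_i^2h\ln(1/h)},\qquad \bar\sigma_i^2=\sup_{t_{i-1}\le t<t_i}\sigma_t^2 .\tag{2}$$
A local formula of this kind is correct for the expected number of misclassified jumps (Figueroa-López, Li and Nisen [5]). That loss is a sum over returns. The MSE is not, because the squared bias couples all the thresholds.

We consider the model
$$dX_t=\sigma_t\,dW_t+dJ_t,\qquad V_t:=\sigma_t^2,\qquad IV:=\int_0^TV_t\,dt,$$
observed at $t_i=ih$, $h=T/n$. With $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, the estimator is
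$$\widehat{IV}_n(\boldsymbol\varepsilon)=\sum_{i=1}^n(\Delta_iX)^2\,\mathbf 1_{\{|\Delta_iX|\le\varepsilon_i\}}.$$
We assume that $V$ is continuous, positive and independent of $W$ and $J$, with the moment conditions of Section 2, and we treat the two types of jumps in (1). Each $\varepsilon_i$ may be any function of the volatility information available at time $t_i$. Like (1) and (2), these are oracle thresholds. Our bounds do not concern thresholds computed from the returns.

We show that the optimal thresholds are unique and satisfy
$$\varepsilon_i^\star\sim\sqrt{(2-Y)\,M_{t_i}\,h\ln(1/h)},$$
where $M$ is the martingale of least norm with $M\ge V$. The norm depends on the type of jumps. The initial value of $M$ is not $V_0$ in general, but the value $\sup_\tau\mathbb E[V_\tau]$ of an optimal stopping problem. The conjecture (2) therefore holds exactly when the spot variance is a martingale, which excludes mean reversion. We also find the smallest attainable MSE to second order. For stable jumps, every threshold equivalent to the local formula misses this bound unless $V$ is a martingale.

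Least dominating martingales are known in other settings. Their link with optimal stopping is that of Davis and Karatzas [2] and Rogers [9]. For FA jumps, $M$ is the Max-Plus martingale that El Karoui and Meziou [3] introduced for portfolio insurance, whenever their hypotheses hold. Our method is Lagrangian duality, applied to the conditional moment calculation of [6].

The paper is organized as follows. Section 2 treats the MSE, first for fixed $n$ and then as $h\to0$. Section 3 gives the sharp bound for the cMSE with constant volatility and FA jumps. Section 4 concludes, and Section 5 contains the proofs.

## 2 MEAN SQUARE ERROR

Let $(\mathcal G_t)_{t\le T}$ be a filtration satisfying the usual conditions. It represents the information used to set the thresholds. It may be the filtration of $V$, or it may reveal the whole path of $V$ at time $0$. Throughout this section we assume

> **A1.** $V$ is continuous, strictly positive and $(\mathcal G_t)$-adapted, and $\bar V:=\sup_{t\le T}V_t$ is square integrable. $W$, $J$ and $\mathcal G_T$ are independent.

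We also assume one of the following.

> **A2.** $J$ is compound Poisson with intensity $\lambda$ and jump density $f$, where $\sup_x|x|f(x)<\infty$. We set $Y=0$ and $\kappa=0$.

> **A2′.** $J$ is symmetric stable with Lévy measure $C|x|^{-1-Y}dx$, $0<Y<2$, and $\mathbb E\int_0^TV_t^{-k}dt<\infty$ for some $k>Y/(2-Y)$. We set $\lambda=0$ and $\kappa=\frac{4C}{(2-Y)(4-Y)}$.

A vector $\boldsymbol\varepsilon$ is *admissible* if each $\varepsilon_i\in[0,\infty)$ is $\mathcal G_{t_i}$-measurable. This includes (2) and the thresholds of [6] that depend on $\sigma_{t_{i-1}}$. We minimize $MSE(\boldsymbol\varepsilon)=\mathbb E[(\widehat{IV}_n(\boldsymbol\varepsilon)-IV)^2]$ over all admissible vectors.

**Notation.** We put
$$\ell=\ln(1/h),\qquad L=(2-Y)h\ell,\qquad p=2-\frac Y2,\qquad v_i=\frac1h\int_{t_{i-1}}^{t_i}V_t\,dt.$$
We write $\overline{\mathbb E}[\,\cdot\,]=\mathbb E\int_0^T\cdot\;dt$, and "in measure" refers to $dt\otimes d\mathbb P$. For $t\in(t_{i-1},t_i]$ we set $i(t)=i$. The letter $K$ denotes constants. Let $Z$ be standard normal and independent of $J$. For $v>0$ and $r\ge0$, define $G=\sqrt{hv}\,Z$, $\Delta=G+J_h$ and
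$$b(r,v)=\mathbb E[\Delta^2\mathbf 1_{\{\Delta^2\le r\}}],\qquad q(r,v)=\mathbb E[\Delta^4\mathbf 1_{\{\Delta^2\le r\}}],\qquad j(r)=\mathbb E[J_h^2\wedge r].$$

Given $\mathcal G_T$, the returns are independent. With $b_i=b(\varepsilon_i^2,v_i)$ and $q_i=q(\varepsilon_i^2,v_i)$, it follows that
$$MSE(\boldsymbol\varepsilon)=\mathbb E\Big[\sum_i(q_i-b_i^2)+B^2\Big],\qquad B:=\sum_i(b_i-hv_i).\tag{3}$$
Our benchmark is $R_n=2h^2\sum_i\mathbb E[v_i^2]$, the MSE of the realized variance when there are no jumps.

### 2.1 The optimum for fixed $n$

**Lemma 1.** *There is $h_0>0$, depending only on the law of $J$, such that for $h<h_0$ and all $r,v>0$,*
$$0<\partial_rb(r,v)\le\tfrac14,\qquad b(r,v)\le2hv+2j(r),\qquad j(r)\le Khr^{1-Y/2}.$$

From now on $h<h_0$. Then $w(r,v):=r-2b(r,v)$ has slope in $[\frac12,1)$ as a function of $r$. For $y\in\mathbb R$, let $r(y,v)$ be the solution of $w(r,v)=y^+$, so that
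$$y^+\le r(y,v)\le2y^+.\tag{4}$$
Define
$$g(r,y,v)=2h^2v^2-q(r,v)+b(r,v)^2+y\,\big(b(r,v)-hv\big),\qquad\Gamma(y,v)=\sup_{r\ge0}g(r,y,v).\tag{5}$$
For a square integrable $\mathcal G_T$-measurable variable $\Lambda$, set $\Lambda_i=\mathbb E[\Lambda|\mathcal G_{t_i}]$ and
$$\mathcal D_n(\Lambda)=\tfrac14\mathbb E[\Lambda^2]+\sum_i\mathbb E[\Gamma(\Lambda_i,v_i)].$$

**Theorem 1.** *Assume A1, either A2 or A2′, and $h<h_0$. The MSE has an a.s. unique admissible minimizer $\boldsymbol\varepsilon^\star$. It is the only admissible vector with finite MSE that solves*
$$\varepsilon_i^2-2b_i=\big(-2\,\mathbb E[B\,|\,\mathcal G_{t_i}]\big)^+,\qquad i=1,\dots,n.\tag{6}$$
*Moreover, $\mathcal D_n$ has a unique minimizer $\Lambda^\star$, and*
$$(\varepsilon_i^\star)^2=r(\Lambda_i^\star,v_i),\qquad MSE(\boldsymbol\varepsilon^\star)=R_n-\mathcal D_n(\Lambda^\star).$$

For a Lévy process, (6) reduces to the equation $\varepsilon^2+2(n-1)b_1-2IV=0$ of [6, Theorem 2]. In general its right side is the positive part of a martingale, and $b_i$ turns out to be negligible against $\varepsilon_i^2$. So the optimal squared thresholds are nearly a martingale, whatever the dynamics of $V$. It remains to identify that martingale.

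### 2.2 The least martingale above the spot variance

Let $\mathcal M$ be the set of càdlàg $(\mathcal G_t)$-martingales $N$ on $[0,T)$ with $N_t\ge V_t$ for all $t<T$. Define
$$\Phi(N)=\tfrac14\sup_{t<T}\mathbb E[N_t^2]\quad\text{under A2},\qquad\qquad\Phi(N)=\kappa\,\mathbb E\int_0^TN_t^{p}\,dt\quad\text{under A2}'.$$

**Proposition 1.** *Under A1 and either A2 or A2′, $\Phi$ has a unique minimizer $M$ in $\mathcal M$, and $\Phi(M)<\infty$. Furthermore:*

*(a) $M_0=\operatorname{ess\,sup}_\tau\mathbb E[V_\tau|\mathcal G_0]$, over stopping times $\tau\le T$.*

*(b) If $V$ is a submartingale, then $M_t=\mathbb E[V_T|\mathcal G_t]$. In particular, $M=V$ if and only if $V$ is a martingale.*

*(c) If the path of $V$ is $\mathcal G_0$-measurable, then $M\equiv\bar V$.*

Under A2 we set $M_T=\lim_{t\uparrow T}M_t$, so that $\Phi(M)=\frac14\mathbb E[M_T^2]$.

**Example.** The martingale can depend on the type of jumps. Let $T=3$, and let the filtration reveal two fair coins, at times $1$ and $2$. Let $V$ fall linearly from $4$ to $1$ on $[0,1]$ and then stay at $1$, except that after two heads it rises linearly to $7$ on $[2,3]$.

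By (a), $M_0=4$. If the first coin is tails, $M$ has a constant value $x$ on $[1,3)$, by Jensen's inequality. Let $y$ and $z$ be its final values after heads-tails and heads-heads. The constraints are $2x+y+z=16$, $x,y\ge1$ and $z\ge7$.

Under A2 we minimize $2x^2+y^2+z^2$, which gives $x=3$. Under A2′ we minimize $4x^p+2(\frac{y+z}2)^p+y^p+z^p$. This gives $z=7$ and $2x^{p-1}=(8-x)^{p-1}+(9-2x)^{p-1}$, so $3<x<4$.

### 2.3 Asymptotic behavior of $\Gamma$

Put $\mu=y+2hv$. Rearranging (5) gives
$$g(r,y,v)=\mathbb E[\Delta^2(\mu-\Delta^2)\mathbf 1_{\{\Delta^2\le r\}}]-\mathbb E[G^2(\mu-G^2)]+(b(r,v)-hv)^2 .$$
The first term is largest at $r=\mu^+$. Let $F_\mu(x)=x^2(\mu-x^2)^+$ and
$$\Psi=\mathbb E[G^2(G^2-\mu)^+],\qquad\Theta=\mathbb E[F_\mu(\Delta)]-\mathbb E[F_\mu(G)].$$
Then
$$\Psi+\Theta\;\le\;\Gamma(y,v)\;\le\;\Psi+\Theta+\big(b(r(y,v),v)-hv\big)^2.\tag{7}$$
The term $\Psi$ comes from the Brownian tail and $\Theta$ from the jumps. Let $Q(x)=\sup_a\int_{a-x}^{a+x}f$ under A2, and $Q=0$ under A2′. Note that $Q\le1$ and $Q(0+)=0$.

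**Lemma 2.** *Let $\mu>0$. Under A2, $-\lambda h^2v\mu\le\Theta\le\lambda h\mu^2Q(\sqrt\mu)$. Under A2′,*
$$\Theta=h\mu^p\,\theta\big(\sqrt{hv/\mu},\;h\mu^{-Y/2}\big),$$
*where $\theta$ is bounded and $\theta(s,t)\to\kappa$ as $(s,t)\to(0,0)$.*

Now rescale by setting $\Gamma_h(m,v)=\Gamma(Lm,v)/(hL^p)$. The next lemma says that $\Gamma_h(m,v)$ tends to $\kappa m^p$ for $m>v$ and to $+\infty$ for $m<v$. This is the origin of the constraint $M\ge V$.

**Lemma 3.** *For each $\eta\in(0,1)$ there are positive numbers $e_h\to0$ such that the following hold for small $h$ and all $v>0$. If $m\ge\eta+(1+\eta)v$, then*
$$\Gamma_h(m,v)\le\kappa m^p+m^2\big[e_h+4\lambda Q(\sqrt{2Lm})\big].\tag{8}$$
*For every $m\in\mathbb R$,*
$$\Gamma_h(m,v)\ge(1-\eta)\kappa(m^+)^p+\frac{v^2}{e_h}\mathbf 1_{\{m\le(1-\eta)v\}}+L^{1-p}v\,m^--e_h(1+v^2+\lambda m^2).\tag{9}$$

### 2.4 Asymptotic behavior of $\boldsymbol\varepsilon^\star$

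We can now state the main result.

**Theorem 2.** *Assume A1 and either A2 or A2′. As $h\to0$,*
$$\min_{\boldsymbol\varepsilon\ \mathrm{admissible}}MSE(\boldsymbol\varepsilon)=R_n-\big(\Phi(M)+o(1)\big)\Big((2-Y)\,h\ln\frac1h\Big)^{2-Y/2}.\tag{10}$$
*For every $s<T$, and also for $s=T$ under A2,*
$$\max_{i:\,t_i\le s}\left|\frac{(\varepsilon_i^\star)^2}{(2-Y)\,h\ln(1/h)}-M_{t_i}\right|\xrightarrow{\ \mathbb P\ }0.\tag{11}$$

Since $M$ is right-continuous, (11) and Proposition 1(b) settle the conjecture (2) in our setting.

**Corollary 1.** *Under the assumptions of Theorem 2, for each $t\in(0,T)$,*
$$\frac{\varepsilon^\star_{i(t)}}{\sqrt{(2-Y)\,\bar\sigma^2_{i(t)}\,h\ln(1/h)}}\xrightarrow{\ \mathbb P\ }\sqrt{M_t/V_t}\;\ge1.$$
*The limit is a.s. $1$ for every $t$ if and only if $V$ is a $(\mathcal G_t)$-martingale.*

**Remark 1.** Under A2, the largest gain over $R_n$ is asymptotic to $\mathbb E[M_T^2]\,h^2\ell^2$. Doob's inequality and the competitor $\mathbb E[\bar V|\mathcal G_t]$ give
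$$\tfrac14\mathbb E[\bar V^2]\le\mathbb E[M_T^2]\le\mathbb E[\bar V^2].$$
So advance knowledge of the whole volatility path multiplies the gain by at most four.

For stable jumps, a wrong leading term in the threshold has a cost of the same order as the whole gain.

**Theorem 3.** *Assume A1 and A2′. Let $\boldsymbol\varepsilon^n$ be admissible, and suppose that $(\varepsilon^n_{i(t)})^2/L\to\rho_t\in[0,\infty)$ in measure. Then*
$$\liminf_{n\to\infty}\frac{MSE(\boldsymbol\varepsilon^n)-MSE(\boldsymbol\varepsilon^\star)}{L^p}\ \ge\ C\,\mathbb E\int_0^T\!\!\int_{M_t}^{\rho_t}(u-M_t)\,u^{-Y/2}\,du\,dt .$$

The right side is positive unless $\rho=M$ a.e. In particular, if $V$ is not a martingale, no higher-order correction of the local formula $\rho=V$ attains (10). We do not claim an analogue of Theorem 3 under A2.

## 3 CONDITIONAL MEAN SQUARE ERROR: FA jumps case

Under the second criterion of [6], the thresholds may also use the jump path. Time-varying thresholds then depart from (1) even when the volatility is constant. We assume

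> **A3.** $\sigma>0$ is constant, and $J$ is independent of $W$. We condition on a piecewise constant path of $J$ with jumps $\gamma_1,\dots,\gamma_d$ in $(0,T)$.

We minimize $cMSE(\boldsymbol\varepsilon)=\mathbb E[(\widehat{IV}_n(\boldsymbol\varepsilon)-IV)^2\,|\,J]$ over $[0,\infty]^n$. For $x\in[0,1]$, let $c(x)\in[0,\infty]$ solve $\mathbb E[Z^2\mathbf 1_{\{|Z|>c\}}]=x$, and put
$$U(x)=\operatorname{Var}\big(Z^2\mathbf 1_{\{|Z|\le c(x)\}}\big),\qquad H(x)=U(x)+4x.$$
The function $H$ is strictly convex, with $H(0)=2$, $H'(0+)=-\infty$ and $H(1)=4$ (see the Appendix). Hence $H<2$ exactly on an interval $(0,x_1)$. Numerically, $x_1\approx0.35$, and $\min H\approx1.737$ is attained at $x\approx0.124$, where $c(x)\approx2.40$.

**Theorem 4.** *Assume A3. For $S\subset\{1,\dots,d\}$, let $x_S=\sum_{l\in S}\gamma_l^2/IV$. Then*
$$\lim_{h\to0}\ \frac{\min_{\boldsymbol\varepsilon}cMSE(\boldsymbol\varepsilon)}{\sigma^4Th}=\min_{S:\,x_S\le1}H(x_S).\tag{12}$$
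*If the minimum on the right is attained at a single value $x^\circ>0$, then optimal thresholds satisfy $\varepsilon_i/(\sigma\sqrt h)\to c(x^\circ)$ outside a set of $o(n)$ indices.*

Thus $\min H$ is a lower bound for every jump path, and one jump of the right size attains it. The limit is below $2$ as soon as some jump has $\gamma_l^2<x_1IV$. In that case the oracle keeps some jumps, and uses them to offset the bias from cutting the Brownian returns at order $\sqrt h$.

**Remark 2.** Two blocks are enough to see this effect. Suppose there is one jump, in the first half of $[0,T]$, with $\gamma_1^2=xIV/2$ and $0<x<x_1$. Use no truncation on the first half and the threshold $c(x)\sigma\sqrt h$ on the second. The bias is $O(h)$, and $cMSE/(\sigma^4Th)\to1+H(x)/2<2$.

If each half is optimized separately, its threshold must be much larger than $\sqrt h$, since otherwise the bias on that half does not vanish. The lower limit is then at least $2$. So, for a fixed number of blocks, the separate minimization suggested in [6, Section 6] is not asymptotically equivalent to joint minimization.

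## 4 Conclusions

Without leverage, and for the two types of jumps considered, (10) gives the largest improvement available from thresholds that depend on the volatility. The factor $(2-Y)h\ln(1/h)$ of [6] survives stochastic volatility, but it multiplies the least dominating martingale instead of the spot variance. If thresholds may also use the jump path, even the logarithmic factor can disappear, and (12) gives the exact limit for constant volatility and FA jumps. Leverage, drift and thresholds estimated from the returns are not covered.

## 5 Appendix: proofs

**Proof of Lemma 1.** Let $\pi$ be the density of $\Delta$, which is continuous and positive. Then
$$\partial_rb=\tfrac12\sqrt r\,\big(\pi(\sqrt r)+\pi(-\sqrt r)\big),$$
so the first claim follows if $|x|\pi(x)\le\frac14$.

For a centered normal density, the supremum of $|x|\pi(x)$ is $(2\pi e)^{-1/2}<0.242$. Under A2′, $J$ is a subordinated Brownian motion [10, Section 30]. So $\Delta$ is a mixture of centered normal laws, and the same bound holds. Under A2, the inequality $|x|\le|u|+|x-u|$ shows that $\sup_x|x|\pi(x)$ is subadditive under convolution. Conditioning on the number of jumps gives $|x|\pi(x)\le0.242+\lambda h\sup_u|u|f(u)$, which is at most $\frac14$ for small $h$.

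The second claim follows from $\Delta^2\wedge r\le2G^2+2(J_h^2\wedge r)$. For the third, $j(r)\le\lambda hr$ under A2. Under A2′, let $\nu$ be the Lévy measure and separate the jumps larger than $\sqrt r$. By symmetry,
$$j(r)\le rh\,\nu(|x|>\sqrt r)+h\int_{|x|\le\sqrt r}x^2\,\nu(dx)=Khr^{1-Y/2}.\qquad\square$$

**Proof of Theorem 1.** Since $\partial_rq=r\,\partial_rb$, we have
$$\partial_rg(r,y,v)=\big(y-w(r,v)\big)\,\partial_rb(r,v).\tag{13}$$
Hence $g(\cdot,y,v)$ has its unique maximum at $r(y,v)$. The function $\Gamma(\cdot,v)$ is convex, as a supremum of affine functions. Its subgradient $b(r(y,v),v)-hv$ is continuous in $y$, so it is the derivative. By (4) and Lemma 1, $|\partial_y\Gamma|\le|y|/2+hv$. Also,
$$\Gamma(y,v)\ge g(0,y,v)=2h^2v^2-yhv,\quad\text{with equality for }y\le0.\tag{14}$$
Therefore $\mathcal D_n$ is finite, continuous and strictly convex on $L^2(\mathcal G_T)$. It is coercive, because $\mathcal D_n(\Lambda)\ge\frac14\mathbb E[\Lambda^2]-\mathbb E[\Lambda\,IV]$. So it has a unique minimizer $\Lambda^\star$.

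Let $\boldsymbol\varepsilon$ be admissible with finite MSE. Then $B$ is square integrable, and so is $b_i$, since $0\le b_i\le B+IV$. As $b_i-hv_i$ is $\mathcal G_{t_i}$-measurable, $\sum_i\mathbb E[\Lambda_i(b_i-hv_i)]=\mathbb E[\Lambda B]$. With (3) and (5), this gives, for every $\Lambda$,
$$MSE(\boldsymbol\varepsilon)=R_n-\mathcal D_n(\Lambda)+\sum_i\mathbb E\big[\Gamma(\Lambda_i,v_i)-g(\varepsilon_i^2,\Lambda_i,v_i)\big]+\mathbb E\big[(B+\Lambda/2)^2\big].\tag{15}$$
The last two terms are nonnegative.

Define $(\varepsilon_i^\star)^2=r(\Lambda_i^\star,v_i)$, and let $B^\star$ be the corresponding value of $B$. By (4), this vector has finite MSE. Differentiating $\mathcal D_n$ at $\Lambda^\star$ in a direction $\xi$, by dominated convergence, gives $\mathbb E[\xi(\Lambda^\star/2+B^\star)]=0$. Thus $\Lambda^\star=-2B^\star$, which is (6).

Now take $\Lambda=\Lambda^\star$ in (15). Both nonnegative terms vanish at $\boldsymbol\varepsilon^\star$, and the first is positive at any other vector. This proves optimality, uniqueness and the formula for the minimum. Finally, if $\boldsymbol\varepsilon$ has finite MSE and solves (6), both terms vanish for $\Lambda=-2B$, so $\boldsymbol\varepsilon$ is optimal. $\square$

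**Proof of Proposition 1.** The set $\{N\in\mathcal M:\Phi(N)<\infty\}$ is convex and contains $\mathbb E[\bar V|\mathcal G_t]$. Under A2 it is closed in the Hilbert space of $L^2$-bounded martingales. Under A2′ it is closed in $L^p(dt\otimes d\mathbb P)$, because any two martingales satisfy $(T-t)\,\mathbb E|N_t-N_t'|^p\le\overline{\mathbb E}|N-N'|^p$. Both spaces are uniformly convex, so there is a unique element of least norm.

(a) For $s<T$, $M_0=\mathbb E[M_{\tau\wedge s}|\mathcal G_0]\ge\mathbb E[V_{\tau\wedge s}|\mathcal G_0]$. Letting $s\uparrow T$ gives one inequality.

For the other we use a standard device from optimal stopping. Fix $\eta\in(0,1)$ and put
$$\tau=\inf\{t<T:(1-\eta)M_t\le V_t\}\wedge T,\qquad N_t=\mathbb E[M_\tau\mathbf 1_{\{\tau<T\}}|\mathcal G_t].$$
Optional sampling at $\tau\wedge s$, with $s\uparrow T$, gives $0\le N_t\le M_{t\wedge\tau}$, with equality on the right when $\tau\le t$. The martingale $M'_t=M_t-\eta(M_{t\wedge\tau}-N_t)$ equals $M_t$ for $t\ge\tau$. For $t<\tau$ it is at least $(1-\eta)M_t>V_t$. So $M'\in\mathcal M$ and $M'\le M$, which forces $M'=M$. Hence $M_0=N_0\le\mathbb E[V_\tau|\mathcal G_0]/(1-\eta)$. Let $\eta\downarrow0$.

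(b) Every $N\in\mathcal M$ satisfies $N_t\ge\mathbb E[V_s|\mathcal G_t]$ for $t\le s<T$, and hence $N_t\ge\mathbb E[V_T|\mathcal G_t]$. The last process belongs to $\mathcal M$ when $V$ is a submartingale.

(c) Here $N_0\ge V_s$ for all $s<T$, so $N_0\ge\bar V$. Jensen's inequality gives $\Phi(N)\ge\Phi(\bar V)$. $\square$

**Proof of Lemma 2.** Under A2, let $A$ be the event that $J$ jumps in $[0,h]$, so that $\mathbb P(A)\le\lambda h$. Then
$$\Theta=\mathbb E[F_\mu(\Delta)\mathbf 1_A]-\mathbb P(A)\,\mathbb E[F_\mu(G)].$$
We have $0\le\mathbb E[F_\mu(G)]\le\mu hv$ and $0\le F_\mu(x)\le\mu^2\mathbf 1_{\{|x|\le\sqrt\mu\}}$. Given $A$, the variable $\Delta$ is one jump plus an independent term. So $\mathbb P(|\Delta|\le\sqrt\mu\,|A)\le Q(\sqrt\mu)$, and both bounds follow.

Under A2′, write $F=F_1$ and
$$\mathcal AF(x)=C\int_0^\infty\big(F(x+u)+F(x-u)-2F(x)\big)u^{-1-Y}du .$$
The function $F$ has compact support and $F''$ is a finite measure. Hence the second difference has $L^1(dx)$ norm at most $K(u^2\wedge1)$, and $\mathcal AF\in L^1(\mathbb R)$. Since $F$ is bounded and is a polynomial on $[-1,1]$, $\mathcal AF$ is continuous on $[-\frac12,\frac12]$. Direct integration gives $\mathcal AF(0)=\kappa$.

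By scaling, $\Delta/\sqrt\mu$ has the law of $sZ+J_t$, where $s^2=hv/\mu$ and $t=h\mu^{-Y/2}$. Apply Dynkin's formula to the smooth function $x\mapsto\mathbb E[F(x+sZ)]$ and use Fubini's theorem. This gives
$$\Theta=\mu^2\int_0^t\mathbb E[\mathcal AF(sZ+J_u)]\,du=:h\mu^p\,\theta(s,t).$$
As a mixture of centered normal laws, $sZ+J_u$ has a symmetric density that decreases on $(0,\infty)$. On $\{|x|\ge\frac12\}$ this density is therefore at most $2\,\mathbb P(|sZ+J_u|>\frac14)$. Splitting the expectation at $|x|=\frac12$ shows that $\mathbb E[\mathcal AF(sZ+J_u)]$ is bounded and tends to $\kappa$ as $(s,u)\to(0,0)$. The same then holds for its average $\theta$. $\square$

**Proof of Lemma 3.** Put $a=1-Y/2$, so that $hL^p=(2-Y)^p\ell^ph^{2+a}$. We have $\Psi=h^2v^2\psi(x)$, where
$$x=\frac\mu{hv}=2a\ell\,\frac mv+2,\qquad\psi(x)=\mathbb E[Z^2(Z^2-x)^+]=\mathbb E[(\chi_3^2-x)^+].$$
For $x\ge0$, comparison with $\chi_2^2$ gives $\psi(x)\ge2e^{-x/2}$. Also $\psi(x)\le K_ce^{-cx}$ for each $c\in(0,\frac12)$.

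*Proof of (8).* Here $v\le m$ and $m\ge\eta$, and every $o(1)$ below is uniform in $(m,v)$. We bound the three terms on the right of (7).

First, $x\ge2a\ell(1+\eta)$. So $\Psi\le Km^2h^{2+a(1+\eta/2)}=o(1)\,m^2hL^p$.

Second, $1\le\mu/(Lm)\le1+2h/L\le2$ for small $h$. Under A2, Lemma 2 gives $\Theta/(hL^p)\le4\lambda m^2Q(\sqrt{2Lm})$. Under A2′, we have $hv/\mu\le h/L\to0$ and $h\mu^{-Y/2}\le h(\eta L)^{-Y/2}\to0$. Thus $\Theta/(hL^p)=(\kappa+o(1))m^p$, and $m^p\le Km^2$.

Third, let $r=r(Lm,v)\in[Lm,2Lm]$ and $j=j(r)$. Write
$$b(r,v)-hv=\big(\mathbb E[\Delta^2\wedge r]-\mathbb E[G^2\wedge r]\big)-r\,\mathbb P(\Delta^2>r)-\mathbb E[(G^2-r)^+].$$
The variables $|\Delta|\wedge\sqrt r$ and $|G|\wedge\sqrt r$ differ by at most $|J_h|\wedge\sqrt r$. So the first bracket is at most $2\sqrt{hvj}+j$ in absolute value. Next, $r/(hv)\ge2a\ell$ and $\mathbb P(Z^2>z)\le e^{-z/2}$. Therefore
$$r\,\mathbb P(\Delta^2>r)\le r\,\mathbb P\big(G^2>\tfrac9{16}r\big)+r\,\mathbb P\big(J_h^2>\tfrac1{16}r\big)\le rh^{9a/16}+16j,$$
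and $\mathbb E[(G^2-r)^+]\le2hv\,h^a\le2rh^a$. By Lemma 1, $j\le Khr^a$, so
$$\frac{(b(r,v)-hv)^2}{hL^p}\le K\Big(\frac hL\,m^p+hL^{-Y/2}m^{2-Y}+\ell^{Y/2}h^{a/8}m^2\Big)=o(1)\,m^2.$$

*Proof of (9).* If $m\le0$, then (14) gives $\Gamma_h=2hL^{-p}v^2+L^{1-p}vm^-$, and $hL^{-p}\to\infty$.

Let $m>0$ and use the lower bound in (7). Always $\Psi\ge0$. If $m\le(1-\eta)v$, then
$$\frac\Psi{hL^p}\ge\frac{2e^{-1}h^{-a\eta}}{(2-Y)^p\ell^p}\,v^2,$$
and the coefficient of $v^2$ tends to infinity.

Under A2, Lemma 2 gives $\Theta/(hL^2)\ge-\lambda\frac hLv\,(m+2\frac hLv)\ge-o(1)(v^2+\lambda m^2)$.

Under A2′, choose $A$ so that $\theta(s,t)\ge(1-\eta)\kappa$ whenever $s^2,t\le1/A$. If $\mu\ge Ah(1+v)$ and $h$ is small, both conditions hold, so $\Theta/(hL^p)\ge(1-\eta)\kappa m^p$. Otherwise, both $|\Theta|/(hL^p)$ and $m^p$ are at most $K(Ah/L)^p(1+v)^p\le o(1)(1+v^2)$.

Taking $e_h\to0$ slowly enough gives (8) and (9). $\square$

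**Proof of Theorem 2.** Put $d_n=L^{-p}\mathcal D_n(\Lambda^\star)$. By Theorem 1, (10) says that $d_n\to\Phi(M)$. For any square integrable martingale $N$ on $[0,T]$,
$$L^{-p}\mathcal D_n(LN_T)=\tfrac14L^{Y/2}\,\mathbb E[N_T^2]+h\sum_i\mathbb E[\Gamma_h(N_{t_i},v_i)].\tag{16}$$

*Step 1: $\limsup d_n\le\Phi(M)$.* Fix small $\delta,\eta>0$ and put $s=T-\delta$. Choose $A>0$ with $\mathbb E[(M_s-A)^+]\le\delta$, and define
$$N_t^0=\mathbb E[M_s\wedge A|\mathcal G_t],\qquad\zeta=\sup\{(V_u-N_t^0)^+:\ t,u\in[0,T],\ |t-u|\le\delta\}.$$
Since $V_{t\wedge s}\le M_{t\wedge s}$,
$$\zeta\le\sup_{|t-u|\le2\delta}|V_u-V_t|+\sup_t\mathbb E[(M_s-A)^+|\mathcal G_t].$$
By continuity of $V$ and Doob's maximal inequality, $\zeta\to0$ in probability as $\delta\to0$. Since $\zeta\le\bar V$, the convergence also holds in $L^2$.

Let $N$ be the martingale closed by $N_T=\eta+(1+\eta)(M_s\wedge A+\zeta)$. Its supremum $\bar N$ is square integrable. For $h\le\delta$ we have $v_i\le N^0_{t_i}+\zeta$. Conditioning on $\mathcal G_{t_i}$ gives $N_{t_i}\ge\eta+(1+\eta)v_i$. By (16), (8) and the minimality of $\Lambda^\star$,
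$$d_n\le\tfrac14L^{Y/2}\,\mathbb E[N_T^2]+\kappa h\sum_i\mathbb E[N_{t_i}^p]+T\,\mathbb E\Big[\bar N^2\big(e_h+4\lambda Q(\sqrt{2L\bar N})\big)\Big].$$
The last term tends to $0$ by dominated convergence. So the right side tends to $\frac14\mathbb E[N_T^2]$ under A2, and to $\kappa\,\overline{\mathbb E}[N^p]$ under A2′. Since $0\le N^0_t\le M_{t\wedge s}$, the inequalities of Jensen and Minkowski bound this limit by $\Phi(M)+o(1)$ as $\delta,\eta\to0$.

*Step 2: the constraint holds in the limit.* Let $M_t^n=\mathbb E[\Lambda^\star|\mathcal G_t]/L$. Define the step processes $m^n_t=M^n_{t_{i(t)}}$ and $v^n_t=v_{i(t)}$. Note that $\overline{\mathbb E}[(m^n)^2]\le T\,\mathbb E[(M_T^n)^2]$. By (16) and (9), for each $\eta\in(0,1)$,
$$\begin{aligned}d_n+o(1)\ \ge\ &\big(\tfrac14L^{Y/2}-\lambda Te_h\big)\,\mathbb E[(M_T^n)^2]+(1-\eta)\kappa\,\overline{\mathbb E}\big[((m^n)^+)^p\big]\\&+e_h^{-1}\,\overline{\mathbb E}\big[(v^n)^2\mathbf 1_{\{m^n\le(1-\eta)v^n\}}\big]+L^{1-p}\,\overline{\mathbb E}\big[v^n(m^n)^-\big].\end{aligned}\tag{17}$$
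For large $n$ the four terms are nonnegative, so Step 1 shows that each is bounded. Since $v^n\ge\min_tV_t>0$, the third term shows that the measure of $\{m^n\le(1-\eta)v^n\}$ tends to $0$. As $v^n\to V$ and $\eta$ is arbitrary, $(V-m^n)^+\to0$ in measure.

We claim that $\overline{\mathbb E}[(m^n)^-]\to0$. Under A2, $(m^n)^-$ tends to $0$ in measure and is bounded in $L^2$, which suffices. Under A2′, Jensen's inequality gives $\overline{\mathbb E}[(v^n)^{-k}]\le\overline{\mathbb E}[V^{-k}]$. Hölder's inequality and (17) then give
$$\big(\overline{\mathbb E}[(m^n)^-]\big)^{k+2}\le\big(\overline{\mathbb E}[v^n(m^n)^-]\big)^k\ \overline{\mathbb E}[(m^n)^2]\ \overline{\mathbb E}[(v^n)^{-k}]\le KL^{k(1-Y/2)-Y/2}.$$
The exponent is positive by the choice of $k$, which proves the claim.

Since $(V-m^n)^+\le V+(m^n)^-$, it follows that $\overline{\mathbb E}[(V-m^n)^+]\to0$. For $u>t$ we have $M_t^n=\mathbb E[m_u^n|\mathcal G_t]$. Hence, when $t+\delta\le T$,
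$$\mathbb E[(V_t-M_t^n)^+]\le\frac1\delta\int_t^{t+\delta}\Big(\mathbb E|V_u-V_t|+\mathbb E[(V_u-m_u^n)^+]\Big)du.$$
Letting $n\to\infty$ and then $\delta\to0$ gives
$$\mathbb E[(M_t^n)^-]\le\mathbb E[(V_t-M_t^n)^+]\to0\qquad\text{for every }t<T.\tag{18}$$

*Step 3: identification of the limit.* Put $\varphi_n=\frac14\mathbb E[(M_T^n)^2]$ under A2, and $\varphi_n=\kappa\,\overline{\mathbb E}[((M^n)^+)^p]$ under A2′. The function $t\mapsto\mathbb E[((M_t^n)^+)^p]$ is nondecreasing. So (17), with $\eta$ arbitrary, gives $\varphi_n\le d_n+o(1)$. The same monotonicity shows that $(M_t^n)^+$ is bounded in $L^p$ for each $t<T$.

Take any subsequence and fix times $s_l\uparrow T$. By a diagonal argument, there is a further subsequence along which each $(M^n_{s_l})^+$ converges weakly in $L^p$. By (18), each $M^n_{s_l}$ converges weakly in $L^1$. Conditional expectation is weakly continuous. Thus, for every $t<T$, $M_t^n$ converges weakly in $L^1$ to $N_t$, where $N$ is a martingale, which we take càdlàg.

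By (18), $N\in\mathcal M$ and $(M_t^n)^+\to N_t$ weakly in $L^p$. Lower semicontinuity of the norm, with Fatou's lemma under A2′, gives along this subsequence
$$\Phi(M)\le\Phi(N)\le\liminf\varphi_n\le\liminf d_n\le\limsup d_n\le\Phi(M).$$
So $N=M$ by uniqueness. Since the first subsequence was arbitrary, along the whole sequence we have $d_n\to\Phi(M)$, $\varphi_n\to\Phi(M)$, and $M^n_t\to M_t$ weakly for each $t<T$. This proves (10).

*Step 4: convergence of the thresholds.* Under A2, $\mathbb E[M_T^nM_s]=\mathbb E[M_s^nM_s]\to\mathbb E[M_s^2]$ for $s<T$. Letting $s\uparrow T$ gives $\mathbb E[M_T^nM_T]\to\mathbb E[M_T^2]$. Together with $\varphi_n\to\Phi(M)$, this shows that $M_T^n\to M_T$ in $L^2$.

Under A2′, $(M^n)^+$ is bounded in $L^p(dt\otimes d\mathbb P)$. It converges weakly to $M$, as one sees by testing against $\mathbf 1_{[s,s']}\xi$, with $s'<T$ and $\xi$ bounded, and using dominated convergence. The norms also converge, so uniform convexity gives strong convergence. With (18), for $s<s'<T$,
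$$(s'-s)\,\mathbb E|M_s^n-M_s|\le\int_s^{s'}\mathbb E|M_u^n-M_u|\,du\le\overline{\mathbb E}|(M^n)^+-M|+T\,\mathbb E[(M^n_{s'})^-]\to0.$$

In both cases, Doob's inequality gives $\sup_{t\le s}|M_t^n-M_t|\to0$ in probability, for the values of $s$ in the theorem. Finally, $(\varepsilon_i^\star)^2=L(M^n_{t_i})^++2b_i$. By Lemma 1 and (4),
$$0\le\frac{2b_i}L\le\frac{4h}L\bar V+KhL^{-Y/2}|M^n_{t_i}|^{1-Y/2}.$$
Both $h/L$ and $hL^{-Y/2}$ tend to $0$, and (11) follows. $\square$

**Proof of Theorem 3.** We may assume that each $MSE(\boldsymbol\varepsilon^n)$ is finite. For given $(t,\omega)$, write
$$y=\Lambda^\star_{i(t)},\qquad v=v_{i(t)},\qquad r=(\varepsilon^n_{i(t)})^2,\qquad r^\star=r(y,v).$$
By (15), the ratio in the theorem is at least $\overline{\mathbb E}[\beta_n]$, where $\beta_n=(\Gamma(y,v)-g(r,y,v))/(hL^p)$. By (13), with the expectation taken over $\Delta$ only,
$$\beta_n=\frac1{hL^p}\,\mathbb E\Big[\,|w(\Delta^2,v)-y|\,\Delta^2\,\mathbf 1_{\{\Delta^2\text{ lies between }r\text{ and }r^\star\}}\Big].$$

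Pass to a subsequence realizing the lower limit. By Step 4 above and the right-continuity of $M$, we may also assume that $y/L\to M_t$, $r^\star/L\to M_t$ and $r/L\to\rho_t$ for a.e. $(t,\omega)$. Fix such a point with $\rho_t\ne M_t$.

Let $0\le\chi\le1$ be continuous, with compact support in the open interval between $M_t$ and $\rho_t$. By Lemma 1, $w(Lu,v)/L\to u$ uniformly on that support. Put $F(x)=x^2|x^2-M_t|\chi(x^2)$, $s^2=hv/L$ and $\tau=hL^{-Y/2}$. Then $s,\tau\to0$, and by scaling,
$$\beta_n\ge(1-o(1))\,\tau^{-1}\mathbb E[F(sZ+J_\tau)].$$

The function $F$ is continuous with compact support away from $0$. So $\tau^{-1}\mathbb E[F(J_\tau)]\to\int F\,d\nu$ [10, Corollary 8.9]. The same limit holds for $F(sz+J_\tau)$ with $z$ fixed, because $F$ is uniformly continuous and $\mathbb P(|J_\tau|>c)=O(\tau)$ for each $c>0$. Fatou's lemma in $Z$ gives
$$\liminf\beta_n\ge\int F\,d\nu=C\int|u-M_t|\,\chi(u)\,u^{-Y/2}du.$$
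Let $\chi$ increase to the indicator of the interval, and apply Fatou's lemma in $(t,\omega)$. $\square$

**Proof of Theorem 4.** Differentiation gives $U'(x)=-\big(c(x)^2-2(1-x)\big)$. The bracket is $w(c(x)^2,v)$ for $J=0$ and $hv=1$. Since $w$ is strictly increasing and $c$ is strictly decreasing, $U$ and $H$ are strictly convex. Also $H'(0+)=-\infty$, because $c(0+)=\infty$.

For small $h$, the jumps lie in distinct intervals. The cMSE is the sum of the variances of the $n$ terms of $\widehat{IV}_n$, plus the squared bias.

*Upper bound.* Fix $S$ with $x_S\le1$. Use the threshold $\infty$ at the jumps in $S$, the threshold $0$ at the other jumps, and $c(x_S)\sigma\sqrt h$ elsewhere. The bias is $O(h)$. The variance is
$$\sigma^4Th\,U(x_S)+4\sigma^2h\sum_{l\in S}\gamma_l^2+O(h^2)=\sigma^4Th\,H(x_S)+O(h^2).$$

*Lower bound.* Optimal thresholds exist by compactness, and their cMSE is $O(h)$. For the $l$-th jump, write the return as $D=\gamma_l+\sigma\sqrt hZ$. Let $A$ be the event that it is kept, and put $\xi_l=D^2\mathbf 1_A$. Pass to a subsequence along which every $\mathbb E[\xi_l]$ converges, and let $S$ be the set of $l$ with a positive limit.

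By the Cauchy–Schwarz inequality, $\operatorname{Var}(\xi_l)\ge(\mathbb E[\xi_l])^2\,\mathbb P(A^c)$. So for $l\in S$ we have $\mathbb P(A)\to1$ and $\mathbb E[\xi_l]\to\gamma_l^2$. Since $(D^2-\gamma_l^2)/\sqrt h\to2\gamma_l\sigma Z$ in $L^2$,
$$\operatorname{Var}(\xi_l)\ge\mathbb P(A)\operatorname{Var}(D^2|A)=(4\gamma_l^2\sigma^2+o(1))\,h.$$

On the $n-d$ intervals without jumps, write $\varepsilon_i=c(z_i)\sigma\sqrt h$, and let $\bar z$ be the average of the $z_i$. The bias tends to $0$, so $\bar z\to x_S$, and in particular $x_S\le1$. By Jensen's inequality, these intervals contribute a variance of
$$\sigma^4h^2\sum U(z_i)\ge\sigma^4h^2(n-d)\,U(\bar z).$$
Thus $\liminf cMSE/(\sigma^4Th)\ge H(x_S)$ along the subsequence, which proves (12).

For the last claim, note that $x^\circ<1$, since $H(1)>H(0)$. Equality in the bounds above forces $x_S=x^\circ$, and forces the average of
$$U(z_i)-U(x^\circ)-U'(x^\circ)(z_i-x^\circ)$$
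to tend to $0$. By strict convexity, $z_i\to x^\circ$ outside a set of $o(n)$ indices. $\square$

## References

[1] B. C. Boniece, J. E. Figueroa-López and Y. Han. Data-driven fixed-point tuning for truncated realized variations. arXiv:2311.00905.

[2] M. H. A. Davis and I. Karatzas. A deterministic approach to optimal stopping. In *Probability, Statistics and Optimisation*, Wiley, 1994.

[3] N. El Karoui and A. Meziou. Max-Plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. *Ann. Probab.* 36 (2008), 647–697.

[4] J. E. Figueroa-López, R. Gong and Y. Han. Estimation of tempered stable Lévy models of infinite variation. arXiv:2101.00565.

[5] J. E. Figueroa-López, C. Li and J. Nisen. Optimal iterative threshold-kernel estimation of jump diffusion processes. arXiv:1811.07499. This extends the constant-volatility result of [7].

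[6] J. E. Figueroa-López and C. Mancini. Optimum thresholding using mean and conditional mean square error. arXiv:1708.04339; *J. Econometrics* 208 (2019).

[7] J. E. Figueroa-López and J. Nisen. Optimally thresholded realized power variations for Lévy jump diffusion models. *Stochastic Process. Appl.* 123 (2013).

[8] C. Mancini. Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Statist.* 36 (2009), 270–296.

[9] L. C. G. Rogers. Monte Carlo valuation of American options. *Math. Finance* 12 (2002), 271–286.

[10] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
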